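# Forecasting for Unknown Low-Rank Losses over Arbitrary Outcome Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forecasters that publish one distribution per round for agents whose losses they never see. For general losses, the known regret bounds grow polynomially with the number of outcomes or of actions, unless a linear representation of the losses is supplied in advance. We show that both quantities can be replaced by the rank of the loss. On any outcome set, the Bayesian bootstrap gives every agent with a bounded loss of rank $d$ an expected regret of $O(\sqrt{dT\log 2d})$, and we prove that no forecaster achieves a better rate. The same forecaster has regret $O(d\log(2T)(1+V_T))$, where $V_T$ is the minimax regret of the agent's own loss. The best previous guarantee of this type has the number of outcomes in place of $d$. We also obtain trace norm and covering number bounds for losses of infinite rank.

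## 1 Introduction

A probabilistic forecast is often used by many decision makers whose losses are unknown to the forecaster. Kleinberg et al. (2023) showed that one sequence of forecasts can still give each of them sublinear regret on adversarial outcomes, a property called *U-calibration*. With $K$ outcomes and $T$ rounds, the optimal regret is $\Theta(\sqrt{KT})$ (Luo et al., 2024). Frongillo et al. (2026) asked whether a forecaster can also adapt to each individual loss. They obtained logarithmic regret for smooth losses, and Dewasurendra (2026) sharpened their bounds. A recent preprint (arXiv:2612.25866) comes within a factor $K\log T$ of the minimax regret of every proper loss.

For general losses, these guarantees are vacuous once $K\ge T$. This is the usual situation when outcomes are label sets, rankings or real vectors. Two ways around the difficulty are known. One is to give the forecaster a feature map in which all losses of interest are approximately linear (Noarov et al., 2023; Lu et al., 2025), which requires knowing what the agents care about. The other is to subsample the past (Li and Tewari, 2018). Its regret bound is polynomial in the number of actions, which in structured problems is typically as large as $K$.

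Many structured losses, however, have small rank (Ramaswamy et al., 2013). The problem left open is whether a forecaster can exploit this when each agent has a different low-rank representation and none is disclosed. We show that it can, and we determine the optimal rate.

**Contributions.** We analyze the Bayesian bootstrap (Rubin, 1981), which has no parameters and uses no structure on the outcomes. For every loss of rank $d$ we prove regret $O(\sqrt{dT\log 2d})$, together with a matching lower bound for all forecasters. We also prove that the regret is at most $O(d\log 2T)$ times $1+V_T$, and that the factor $d$ is necessary. Both upper bounds follow from one inequality that holds for all Hilbert space embeddings of the loss at once. Finally, the same forecaster attains the minimax rate for Lipschitz losses on $[0,1]^p$, $p\neq2$, without knowing the metric.

**Paper Organization.** Sec. 2 introduces the protocol and low-rank losses. Sec. 3 presents the forecaster and reduces its regret to a curvature term. Sec. 4 states the upper and lower bounds, and Sec. 5 concludes. All proofs are in the Appendix.

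## 2 Background

Throughout, $C$ and $c$ denote positive universal constants whose values may change between occurrences.

### 2.1 Forecasting for Downstream Agents

Let $\mathcal Y$ be any set. A *forecast* is a finitely supported distribution $P$ on $\mathcal Y$. An *agent* consists of an action set $\mathcal A$, a loss $\ell:\mathcal A\times\mathcal Y\to[-1,1]$ and a measurable best response rule

$$\mathsf{br}(P)\in\operatorname*{argmin}_{a\in\mathcal A}\ \ell(a,P),\qquad \ell(a,P)=\sum_yP(y)\,\ell(a,y).$$

Ties may be broken arbitrarily. Proper losses are the special case in which actions are forecasts and $\mathsf{br}(P)=P$.

Round $t$ has three phases:

1. **Forecast.** The forecaster draws $P_t$ using only $y_1,\dots,y_{t-1}$ and its own randomness.
2. **Decision.** The agent plays $a_t=\mathsf{br}(P_t)$.
3. **Outcome.** The outcome $y_t$ is revealed.

The forecaster observes neither actions nor losses. On a fixed sequence $y_1,\dots,y_T$, the agent's regret is

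$$\mathcal R_T=\sum_{t=1}^T\mathbb E\,\ell(a_t,y_t)-\inf_{a\in\mathcal A}\sum_{t=1}^T\ell(a,y_t).\tag{1}$$

Let $V_T=V_T(\ell)\ge0$ be the *minimax regret* of $\ell$. This is the infimum, over randomized strategies that know $\ell$ and choose $a_t$ directly from the past outcomes, of the supremum of (1) over sequences.

**Theorem 1** (Luo et al., 2024). *If $|\mathcal Y|=K$, one forecaster guarantees $\mathcal R_T=O(\sqrt{KT})$ for all agents. The rate is optimal when $T$ is large relative to $K$.*

### 2.2 Low-Rank Losses

**Definition 1.** The *rank* of $\ell$ is the dimension of the span of the functions $\ell(\cdot,y)$, $y\in\mathcal Y$. An *embedding of radius $R$* of $\ell$ on $y_1,\dots,y_T$ consists of vectors $\phi(a)$ and $\psi_1,\dots,\psi_T$ in a Hilbert space $\mathcal H$ such that

$$\ell(a,y_t)=\langle\phi(a),\psi_t\rangle,\qquad\|\phi(a)\|\le R\qquad\text{for all }a\text{ and }t.$$

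The rank is at most $\min(|\mathcal Y|,|\mathcal A|)$, and it can be much smaller.

**Example 1.** For subsets of $n$ labels there are $2^n$ outcomes and actions. The normalized Hamming loss has rank at most $n+1$, and the negative F-score has rank at most $n^2+1$. For rankings of $n$ items there are $n!$ outcomes and actions, and the normalized Kendall distance has rank at most $\binom n2+1$.

Losses of rank one already span all bounded functions on $\mathcal Y$. Hence no feature map of dimension below $|\mathcal Y|$ represents all low-rank agents at once.

## 3 Bootstrap Forecasting

Ciliberto et al. (2016) observed that minimizing $\sum_sw_s\ell(a,y_s)$ amounts to linear optimization against $\sum_sw_s\psi_s$, so that an embedding is needed only in the analysis. We apply this observation with random weights.

> **Algorithm 1: Bayesian Bootstrap Forecaster**
>
> **Initialize:** publish any forecast $P_1$.
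>
> **For** $t=2,3,\dots$: draw fresh independent exponential variables $w_1,\dots,w_{t-1}$ of mean one, and publish
> $$P_t=\frac{\sum_{s<t}w_s\,\delta_{y_s}}{\sum_{s<t}w_s}.$$

On a finite alphabet this is the forecaster of Dewasurendra (2026). That analysis bounds the regret for general losses through the number of distinct observed outcomes, so it needs outcomes to repeat. Ours needs only approximate linear dependence among the vectors $\psi_t$.

Given an embedding, define the convex function $G(z)=\sup_a\langle-\phi(a),z\rangle$.

**Lemma 2.** *Let $w_1,\dots,w_T$ be independent exponential variables of mean one, and let $Z_t=\sum_{s<t}w_s\psi_s$. Let $\eta$ be an independent variable that equals $-1$ with probability $1/2$ and is otherwise exponential of mean one. Then Algorithm 1 satisfies*

$$\mathcal R_T\le2\sum_{t=1}^T\mathbb E\big[G(Z_t+\eta\psi_t)-G(Z_t)\big].$$

Since $\mathbb E\eta=0$, each term measures the curvature of a smoothed version of $G$ in the direction $\psi_t$. This follows the smoothing view of perturbed leader methods (Kalai and Vempala, 2005; Abernethy et al., 2014). Here the perturbation has covariance $\sum_{s<t}\psi_s\psi_s^\top$ in every embedding of every loss, so it adapts to each agent's geometry automatically.

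**Bootstrap and Low-Rank Experts.** The embedding is also hidden in the low-rank experts problem (Hazan et al., 2016; Koren and Livni, 2017). There, however, the learner serves one agent, reads the whole vector $\ell(\cdot,y_t)$ after each round, and builds a regularizer from it. A forecaster has no access to these vectors.

## 4 Theoretical Analysis

For an embedding, let $\sigma_1,\sigma_2,\dots$ be the singular values of $\Psi=[\psi_1,\dots,\psi_T]$. Define the trace norm and the effective dimension at scale $\tau>0$ by

$$\|\Psi\|_*=\sum_j\sigma_j,\qquad d_\tau=\sum_j\log\Big(1+\frac{\sigma_j}{\tau}\Big).$$

**Theorem 3.** *For every agent, every sequence, every embedding of radius $R$ and every $\tau>0$, Algorithm 1 satisfies*

$$\mathcal R_T\le C\Big(\min\big\{\sqrt{T d_\tau},\ (1+V_T)\,d_\tau\big\}+R\,\tau\,d_\tau\Big).$$

*In particular, $\mathcal R_T\le CR\,\|\Psi\|_*$.*

The proof, in Appendix B, has two ingredients. First, if a vector is a combination of past $\psi_s$ with small coefficients, adding it barely changes the law of $Z_t$. Second, the parts of the $\psi_t$ that have no such representation are paid for by a truncated trace norm.

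**Corollary 4.** *On any outcome set, for every agent whose loss has rank at most $d\ge1$, Algorithm 1 satisfies*

$$\mathcal R_T\le C\min\Big\{\sqrt{dT\log 2d},\ \ d\log(2T)\,(1+V_T)\Big\}.$$

**Discussion.** In Example 1, the first bound gives average regret $\varepsilon$ after $\mathrm{poly}(n)/\varepsilon^2$ rounds. Bounds polynomial in $|\mathcal Y|$ or $|\mathcal A|$ require exponentially many rounds.

The second bound replaces the factor $K\log T$ of arXiv:2612.25866 by $d\log T$, where $d\le K$ and $K$ may be infinite. Like that work, we compare with the regret on i.i.d. outcomes. Our bound has $1+V_T$ in place of $V_T$, so it is a purely multiplicative guarantee when $V_T$ is bounded away from zero.

The bounds extend to an adversary that sees past forecasts. Because the weights are fresh, the conditional expected loss in round $t$ is a fixed function of $y_1,\dots,y_t$. By Azuma's inequality, each agent's realized regret therefore exceeds the bound of Corollary 4 by at most $\sqrt{2T\log(1/\delta)}$, with probability at least $1-\delta$. As in Theorem 1, the agent is fixed before the forecasts are drawn.

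### 4.1 Lower Bounds

**Theorem 5.** *Let $d\ge3$ and $T\ge1$. Let $\mathcal Y$ be infinite, or finite and sufficiently large in terms of $d$ and $T$. For every forecaster, even one that knows $d$ and $T$, the following hold.*

1. *There are a sequence and an agent of rank at most $d$ with $\mathcal R_T\ge c\min\{T,\sqrt{dT\log 2d}\}$.*
2. *If $d\le T$, there are a sequence and an agent of rank at most $d$ with $V_T\le1/2$ and $\mathcal R_T\ge d/2-2$.*

Since $\mathcal R_T\le2T$ always holds, the minimax regret of forecasting for unknown losses of rank $d$ is

$$\Theta\big(\min\{T,\sqrt{dT\log 2d}\}\big).$$

Algorithm 1 attains it for all $d$ and $T$ simultaneously. With a known embedding the rate is $\sqrt{dT}$ (Hazan et al., 2016), so for large $T$ the worst-case price of not knowing the loss is of order $\sqrt{\log d}$. Part 2 shows that the factor $d$ in the second bound of Corollary 4 cannot be reduced.

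### 4.2 Lipschitz Losses

A loss induces the pseudometric $\sup_a|\ell(a,y)-\ell(a,y')|$ on $\mathcal Y$. Let $N_k$ be the smallest size of a partition of $\mathcal Y$ into sets of diameter at most $2^{1-k}$.

**Theorem 6.** *For every agent and every integer $J\ge0$, Algorithm 1 satisfies*

$$\mathcal R_T\le C\,T\,2^{-J}+C\sqrt T\Big(\sum_{k=0}^J2^{-k/2}N_k^{1/4}\Big)^2.$$

Taking $N_k\le K$ recovers the rate of Theorem 1. If $\mathcal A$ and $\mathcal Y$ are compact metric spaces and $\ell$ is continuous, every $N_k$ is finite and the regret is $o(T)$.

For losses that are 1-Lipschitz in $y\in[0,1]^p$ in the sup norm, with $p$ fixed, the regret is $O(\sqrt T)$ for $p=1$, $O(\sqrt T\log^2T)$ for $p=2$, and $O(T^{1-1/p})$ for $p\ge3$.

For $p\ne2$ these rates are optimal even when the loss is known. Let the actions be the 1-Lipschitz functions of mean zero, let $\ell(a,y)=a(y)$, and draw outcomes uniformly. Every strategy has expected loss zero. The better of the two actions $\pm(y^{(1)}-1/2)$, where $y^{(1)}$ is the first coordinate, has expected total loss at most $-c\sqrt T$. The centered distance to the sample has total loss at most $-cT^{1-1/p}$.

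## 5 Conclusions

We determined the minimax regret of forecasting for unknown losses of a given rank on large outcome spaces. The Bayesian bootstrap attains it, and also adapts to each loss up to a factor that depends on the rank and not on the number of outcomes.

We have not optimized constants, and our lower bounds do not address the factor $\log T$ in the second bound of Corollary 4. Extending the analysis to forecasts that depend on side information is a natural next step.

## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
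- C. Ciliberto, L. Rosasco, A. Rudi. A consistent regularization approach for structured prediction. NeurIPS, 2016.
- P. Dewasurendra. Dirichlet follow-the-leader closes the gap in simultaneous multiclass U-calibration. arXiv:2608.06656, 2026.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- R. Frongillo, H. Luo, N. Mehta, J. Schneider. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527, 2026.
- E. Gofer, N. Cesa-Bianchi, C. Gentile, Y. Mansour. Regret minimization for branching experts. COLT, 2013.
- E. Hazan, T. Koren, R. Livni, Y. Mansour. Online learning with low rank experts. COLT, 2016.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- R. Kleinberg, R. Paes Leme, J. Schneider, Y. Teng. U-calibration: forecasting for an unknown agent. COLT, 2023.
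- T. Koren, R. Livni. Affine-invariant online optimization and the low-rank experts problem. NeurIPS, 2017.
- Z. Li, A. Tewari. Sampled fictitious play is Hannan consistent. *Games and Economic Behavior*, 2018.
- J. Lu, A. Roth, M. Shi. Sample efficient omniprediction and downstream swap regret for non-linear losses. COLT, 2025.
- H. Luo, S. Senapati, V. Sharan. Optimal multiclass U-calibration error and beyond. NeurIPS, 2024.
- *Near-optimal regret in U-calibration for every proper loss.* arXiv:2612.25866, 2026.
- G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. arXiv preprint, 2023.
- E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1978.
- H. Ramaswamy, S. Agarwal, A. Tewari. Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. NeurIPS, 2013.
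- D. Rubin. The Bayesian bootstrap. *Annals of Statistics*, 1981.
- Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 1967.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Appendix

- Appendix A proves Lemma 2 and bounds the curvature of the smoothed potential.
- Appendix B proves the upper bounds.
- Appendix C proves the lower bounds.
- Appendix D lists the standard facts (F1)–(F5) used in the proofs.

## A Curvature of the Smoothed Potential

Fix an agent, a sequence and an embedding. By projecting the $\phi(a)$ onto the span of the $\psi_t$, we may assume that $\mathcal H$ is finite dimensional. Put $\|v\|_\ell=\sup_a|\langle\phi(a),v\rangle|$. Then

$$\|\psi_t\|_\ell\le1,\qquad\|v\|_\ell\le R\|v\|,\qquad|G(z+v)-G(z)|\le\|v\|_\ell .$$

We will use $\mathbb E\eta=0$, $\mathbb E|\eta|=1$, $\mathbb E\eta^2=3/2$ and $\mathbb E|\eta|^3=7/2$.

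### A.1 Proof of Lemma 2

The regret (1) depends only on the marginal law of each $P_t$, so we may use the same weights in all rounds. The action $a_t$ attains the supremum defining $G(Z_t)$. This includes $t=1$, where $Z_1=0$. Therefore

$$G(Z_t-\psi_t)\ge\langle-\phi(a_t),Z_t-\psi_t\rangle=G(Z_t)+\ell(a_t,y_t).$$

By Jensen's inequality and telescoping,

$$-\inf_a\sum_t\ell(a,y_t)=G(\mathbb EZ_{T+1})\le\mathbb E\,G(Z_{T+1})=\sum_t\mathbb E\big[G(Z_t+w_t\psi_t)-G(Z_t)\big].$$

Together these give

$$\mathcal R_T\le\sum_t\mathbb E\big[G(Z_t-\psi_t)+G(Z_t+w_t\psi_t)-2G(Z_t)\big].$$

This is the claim, since $w_t$ is independent of $Z_t$. ∎

### A.2 Splitting the Weights

The exponential density jumps at zero, so we extract a smooth component by the splitting technique (Nummelin, 1978). Let

$$f(x)=\sin^2\big(\pi(x-1)/2\big)\,\mathbf 1_{[1,3]}(x),\qquad\kappa=e^{-3}.$$

Then $f$ is a density and $\kappa f(x)\le e^{-x}$. We can therefore generate the weights as follows. Each round is *marked* independently with probability $\kappa$. A marked weight has density $f$, and an unmarked weight has density $(e^{-x}-\kappa f(x))/(1-\kappa)$.

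Let $S$ be the set of marked rounds and $S_t=\{s\in S:s<t\}$. Let $\mathcal F_t$ be generated by $S_t$ and the unmarked weights before round $t$. Define

$$\Sigma_t=\sum_{s\in S_t}\psi_s\psi_s^\top,\qquad\Phi_t(u)=\mathbb E[G(Z_t+u)\mid\mathcal F_t],\qquad\Gamma_t(v)=\mathbb E_\eta\,\Phi_t(\eta v)-\Phi_t(0).$$

The function $\Gamma_t$ is convex. The mark of round $t$ is independent of $\mathcal F_t$, so Lemma 2 gives

$$\mathcal R_T\le\frac2\kappa\,\mathbb E\sum_{t\in S}\Gamma_t(\psi_t).\tag{2}$$

Since $\|(\sqrt f)'\|_{L^2}=\pi/2$, translating $\sqrt f$ by $x$ moves it by at most $\pi|x|/2$ in $L^2$. Let $w=(w_s)_{s<t}$ and let $\beta$ be an $\mathcal F_t$-measurable vector supported on $S_t$. By (F1), conditionally on $\mathcal F_t$,

$$\big\|\mathrm{Law}(w+\beta)-\mathrm{Law}(w)\big\|_{L^1}\le\pi\|\beta\|_2.\tag{3}$$

For $v$ in the range of $\Sigma_t$, put $|v|_t=\langle v,\Sigma_t^\dagger v\rangle^{1/2}$, where $\dagger$ denotes the pseudoinverse. This is the least $\|\beta\|_2$ among all representations $v=\sum_{s\in S_t}\beta_s\psi_s$.

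**Lemma 7.** *For every $v$,*

*(a)* $\Gamma_t(v)\le\|v\|_\ell$.

*For every $v$ in the range of $\Sigma_t$,*

*(b)* $\Gamma_t(v)\le3\,|v|_t\,\|v\|_\ell$,

*(c)* $\Gamma_t(v)\le3R\,\langle v,(\Sigma_t^{1/2})^\dagger v\rangle$.

*Proof.* Part (a) follows from the Lipschitz property of $G$ and $\mathbb E|\eta|=1$.

For the other parts, restrict $\Phi_t$ to the range $E$ of $\Sigma_t$, and take $u,v,v'\in E$. The variable $G(Z_t+u+v')-G(Z_t+u)$ is bounded by $\|v'\|_\ell$ in absolute value. Adding $v$ to $Z_t$ amounts to shifting $w$ by a vector of norm $|v|_t$. Hence (3) yields

$$\big|\Phi_t(u+v+v')-\Phi_t(u+v)-\Phi_t(u+v')+\Phi_t(u)\big|\le\pi\,|v|_t\,\|v'\|_\ell .$$

Mollification on $E$ preserves this inequality and approximates $\Phi_t$ uniformly. We may thus assume that $\Phi_t$ is smooth. Its Hessian $H$ at any point then satisfies

$$|\langle v',Hv\rangle|\le\pi\,|v|_t\,\|v'\|_\ell.$$

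Taylor's formula gives $\Gamma_t(v)\le\frac34\sup_H\langle v,Hv\rangle$, which proves (b).

Let $A=\Sigma_t^{1/2}$, which is invertible on $E$. The Hessian bound implies $\|HA\|_{\rm op}\le\pi R$. The symmetric matrix $A^{1/2}HA^{1/2}$ is similar to $HA$, so its eigenvalues are at most $\pi R$. Thus $H\preceq\pi RA^{-1}$, which proves (c). ∎

### A.3 Curvature and Minimax Regret

For $x\in\mathbb R^{t-1}$ write

$$g(x)=G\Big(\sum_{s<t}x_s\psi_s\Big)=-\inf_a\sum_{s<t}x_s\,\ell(a,y_s).$$

The next lemma uses Le Cam's two-point method.

**Lemma 8.** *Let $x\ge0$ have total mass $W$. Let $0<\|\beta\|_2\le1/4$, and suppose that $x_s\ge1/2$ whenever $\beta_s\ne0$. Then*

$$\Delta:=g(x+\beta)+g(x-\beta)-2g(x)\le9\,V_T\max\{1,W/T\}.$$

*Proof.* The vectors $x\pm\beta$ lie coordinatewise between $x/2$ and $3x/2$. Their masses $W_\pm$ satisfy $W_\pm\le3W/2$ and $W_++W_-=2W$. Let $Q_\pm=(x\pm\beta)/W_\pm$. These are distributions on indices, and they induce distributions on outcomes.

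On the support of $\beta$ we have $\sqrt{x_s^2-\beta_s^2}\ge x_s-\beta_s^2/x_s\ge x_s-2\beta_s^2$. Also $\sqrt{W_+W_-}\le W$. The Hellinger affinity of $Q_+$ and $Q_-$ is therefore at least $1-1/(8W)$. For $k\le W$, their $k$-fold products have affinity at least $7/8$. By (F1), these products have overlap at least $1/3$.

Let $e_\pm(a)=\ell(a,Q_\pm)-\inf_{a'}\ell(a',Q_\pm)\ge0$. For every action $a$,

$$W_+e_+(a)+W_-e_-(a)=2\sum_sx_s\ell(a,y_s)+g(x+\beta)+g(x-\beta)\ge\Delta .$$

Hence $e_+(a)+e_-(a)\ge2\Delta/(3W)$.

On $T$ independent draws from $Q_\pm$, any strategy has expected regret at least $\sum_i\mathbb E_\pm e_\pm(a_i)$. At least $\min(T,W)$ rounds $i$ satisfy $i-1\le W$. In each of them the overlap bound gives

$$\mathbb E_+e_+(a_i)+\mathbb E_-e_-(a_i)\ge\frac{2\Delta}{9W}.$$

The other rounds contribute nonnegative terms. Thus $2V_T\ge2\Delta\min(T,W)/(9W)$. ∎

**Lemma 9.** *Let $\Lambda_t=9V_T\big(4+\frac1T\sum_{s<t,\,s\notin S}w_s\big)$. For every $v$ in the range of $\Sigma_t$,*

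$$\Gamma_t(v)\le C\,|v|_t^2\,\big(\Lambda_t+\|v\|_\ell\big).$$

*Proof.* Condition on $\mathcal F_t$ and assume $v\ne0$. Write $v=\epsilon\sum_se_s\psi_s$, where $\epsilon=|v|_t$ and $e$ is a unit vector supported on $S_t$.

Let $\mathcal B$ be the set of vectors whose marked coordinates lie in $[1/2,7/2]$ and whose other coordinates agree with $w$. By Lemma 8,

$$g(x+e/4)+g(x-e/4)-2g(x)\le\Lambda_t\qquad\text{for all }x\in\mathcal B.$$

Let $q(x)$ be the right derivative of $g$ at $x$ in the direction $e$, and let $\bar q(x)=4[g(x+e/4)-g(x)]$. Convexity gives $\bar q(x-e/4)\le q(x)\le\bar q(x)$. It follows that

$$0\le\bar q-q\le4\Lambda_t\quad\text{on }\mathcal B.\tag{4}$$

Likewise, if both $x$ and $x+e/4$ lie in $\mathcal B$, then

$$0\le q(x+e/4)-q(x)\le\bar q(x+e/4)-\bar q(x-e/4)\le8\Lambda_t.\tag{5}$$

We have $w+\theta e\in\mathcal B$ whenever $|\theta|\le1/2$. For $|\theta|\le1/4$, integrating (5) gives

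$$|\bar q(w+\theta e)-\bar q(w)|\le32\Lambda_t|\theta|.$$

By (3) and (4), the expectations of $\bar q-q$ at $w+\theta e$ and at $w$ differ by at most $4\pi\Lambda_t|\theta|$.

Let $\varphi(\theta)=\mathbb E\,g(w+\theta e)$, whose right derivative is $\varphi'(\theta)=\mathbb E\,q(w+\theta e)$. The last two estimates show that

$$|\varphi'(\theta)-\varphi'(0)|\le45\Lambda_t|\theta|\qquad\text{for }|\theta|\le1/4.$$

Now $\Gamma_t(v)=\mathbb E_\eta[\varphi(\epsilon\eta)-\varphi(0)-\epsilon\eta\,\varphi'(0)]$. If $|\epsilon\eta|\le1/4$, the bracket is at most $23\Lambda_t\epsilon^2\eta^2$. Otherwise we use that $\varphi$ is Lipschitz with constant $\|v\|_\ell/\epsilon$. The bracket is then at most $2|\eta|\,\|v\|_\ell\le32\epsilon^2|\eta|^3\|v\|_\ell$. Averaging over $\eta$ completes the proof. ∎

## B Theoretical Analysis: Upper Bounds

### B.1 Proof of Theorem 3

We bound the sum in (2) for each realization of the marks and weights. Define

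$$h_t=\langle\psi_t,(\Sigma_t+\tau^2I)^{-1}\psi_t\rangle,\qquad\bar h_t=\min(h_t,1),$$

$$B_t=\big(\tau^2\Sigma_t(\Sigma_t+\tau^2I)^{-1}\big)^{1/2},\qquad\delta_t=\operatorname{tr}B_{t+1}-\operatorname{tr}B_t .$$

The $h_t$ are controlled by the usual log-determinant potential (Cesa-Bianchi and Lugosi, 2006, Ch. 11). The quantity $\operatorname{tr}B_t$ is a truncated form of the potential of Duchi et al. (2011).

**STEP 1. Two telescoping sums.** For $t\in S$ we have $\Sigma_{t+1}=\Sigma_t+\psi_t\psi_t^\top$, and this update multiplies $\det(I+\Sigma_t/\tau^2)$ by $1+h_t$. For $t\notin S$ the matrix does not change. The ordered eigenvalues of $\Sigma_{T+1}\preceq\Psi\Psi^\top$ are at most the corresponding $\sigma_j^2$. Using $\min(x,1)\le2\log(1+x)$, we obtain

$$\sum_{t\in S}\bar h_t\le2\sum_j\log\Big(1+\frac{\sigma_j^2}{\tau^2}\Big)\le4d_\tau,\qquad\sum_{t\in S}\delta_t\le\sum_j\min(\sigma_j,\tau)\le2\tau d_\tau.\tag{6}$$

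**STEP 2. Decomposing the new vector.** Fix $t\in S$. Rounds with $\psi_t=0$ contribute nothing, so assume $\psi_t\ne0$. Write $\psi_t=u+r$, where

$$u=\Sigma_t(\Sigma_t+\tau^2I)^{-1}\psi_t,\qquad r=\tau^2(\Sigma_t+\tau^2I)^{-1}\psi_t.$$

Then $u$ lies in the range of $\Sigma_t$, and

$$|u|_t^2+\|r\|^2/\tau^2=h_t.\tag{7}$$

Since $B_t^2=\tau^2I-\tau^4(\Sigma_t+\tau^2I)^{-1}$, the Sherman–Morrison formula gives

$$B_{t+1}^2=B_t^2+\frac{rr^\top}{1+h_t}.$$

By (F2), $B_{t+1}\succeq B_t$, and $\delta_t>0$ because $r\ne0$. Put $A=\Sigma_t^{1/2}$ and $B=B_{t+1}$. Then

$$B\preceq B_t+\delta_tI\preceq A+\delta_tI.$$

The range of $B$ contains $r$ and the range of $B_t$. Therefore

$$\begin{aligned}\frac{\langle r,(A+\delta_tI)^{-1}r\rangle}{1+h_t}&\le\frac{\langle r,B^\dagger r\rangle}{1+h_t}=\operatorname{tr}\big[B^\dagger(B^2-B_t^2)\big]\\&=2\delta_t-\operatorname{tr}\big[(B-B_t)B^\dagger(B-B_t)\big]\le2\delta_t .\end{aligned}$$

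Split $r=r'+r''$, with $r'=A(A+\delta_tI)^{-1}r$ and $r''=\delta_t(A+\delta_tI)^{-1}r$. Then $r'$ lies in the range of $\Sigma_t$, and

$$\langle r',A^\dagger r'\rangle+\|r''\|^2/\delta_t=\langle r,(A+\delta_tI)^{-1}r\rangle .$$

When $h_t\le1$, we conclude that

$$\langle r',A^\dagger r'\rangle\le4\delta_t,\qquad\|r''\|\le2\delta_t.\tag{8}$$

**STEP 3. The cost of one round.** Suppose first that $h_t\le1$. By convexity,

$$\Gamma_t(\psi_t)\le\tfrac13\Gamma_t(3u)+\tfrac13\Gamma_t(3r')+\tfrac13\Gamma_t(3r'').$$

By (8) and parts (c) and (a) of Lemma 7, the last two terms sum to at most $38R\delta_t$.

By (7), $|u|_t\le\sqrt{h_t}$ and $\|u\|_\ell\le1+R\tau\sqrt{h_t}$. Bounding the first term with Lemma 7(b) gives

$$\Gamma_t(\psi_t)\le C\big(\sqrt{\bar h_t}+R\tau\bar h_t+R\delta_t\big).\tag{9}$$

Let $\Lambda=9V_T\big(4+\frac1T\sum_{s\le T}w_s\big)\ge\Lambda_t$. Bounding the first term with Lemma 9 instead gives

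$$\Gamma_t(\psi_t)\le C\big((1+\Lambda)\bar h_t+R\tau\bar h_t+R\delta_t\big).\tag{10}$$

If $h_t>1$, Lemma 7(a) gives $\Gamma_t(\psi_t)\le1=\bar h_t$. Thus (9) and (10) hold for every $t\in S$.

**FINAL STEP.** Sum (9) over $t\in S$, and use (6) and the Cauchy–Schwarz inequality. By (2),

$$\mathcal R_T\le C\big(\sqrt{Td_\tau}+R\tau d_\tau\big).$$

Summing (10) and using $\mathbb E\Lambda=45V_T$ gives

$$\mathcal R_T\le C\big((1+V_T)d_\tau+R\tau d_\tau\big).$$

Finally, $d_\tau\le\|\Psi\|_*/\tau$, so letting $\tau\to\infty$ yields the trace norm bound. ∎

### B.2 Proof of Corollary 4

The functions $\ell(\cdot,y_t)$ span a space of dimension $k\le\min(d,T)$, and we may assume $k\ge1$. Choose $k$ of them with maximal absolute determinant in some fixed basis, that is, a barycentric spanner (Awerbuch and Kleinberg, 2008).

Let $\psi_t$ be the coordinate vector of $\ell(\cdot,y_t)$ with respect to the chosen functions. By Cramer's rule, $\psi_t\in[-1,1]^k$. Let $\phi(a)\in[-1,1]^k$ list the values of the chosen functions at $a$. This is an embedding of radius $R=\sqrt k$ with at most $k$ nonzero singular values, each at most $\sqrt{kT}$.

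For $\tau=\sqrt T/k^{3/2}$ we have $d_\tau\le2k\log2k$ and

$$R\tau d_\tau\le2\sqrt T\log2k\le2\sqrt{kT\log2k}.$$

For $\tau=1/\sqrt k$ we have $R\tau=1$ and $d_\tau\le k\log(1+k\sqrt T)\le2k\log2T$. Applying Theorem 3 with these two values gives the two bounds. ∎

### B.3 Proof of Theorem 6

Assume $N_J<\infty$, and use any embedding, for example the standard basis $\psi_t$ of $\mathbb R^T$ with $\phi(a)=(\ell(a,y_t))_t$. Fix a partition of size $N_k$ at each level $k\le J$.

For a round $t$, let $n_k$ be the number of $s\in S_t$ such that $y_s$ lies in the level-$k$ cell of $y_t$. Let $\bar\psi_k$ be the mean of the corresponding $\psi_s$, with $\bar\psi_k=\psi_t$ if $n_k=0$. Set $\bar\psi_{-1}=0$ and $n_{-1}=\infty$, and define

$$v_k=\bar\psi_k-\bar\psi_{k-1},\qquad b_k=(1+n_k)^{-1/2}+(1+n_{k-1})^{-1/2}.$$

We have $\|\psi_t-\bar\psi_k\|_\ell\le2^{1-k}$, and so $\|v_k\|_\ell\le6\cdot2^{-k}$.

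If $n_k$ and $n_{k-1}$ are both positive, then $|v_k|_t\le\sqrt2\,b_k$ and Lemma 7(b) applies. Otherwise $b_k\ge1$ and we use Lemma 7(a). In both cases,

$$\theta\,\Gamma_t(v_k/\theta)\le C\,2^{-k}b_k/\theta\qquad\text{for }0<\theta\le1.$$

Write $\psi_t=(\psi_t-\bar\psi_J)+\sum_{k=0}^Jv_k$. For positive $\theta_0,\dots,\theta_J$ summing to $1/2$, convexity and Lemma 7(a) give

$$\Gamma_t(\psi_t)\le2^{1-J}+C\sum_{k=0}^J2^{-k}b_k/\theta_k.$$

Over the marked rounds in one cell, $n_k$ takes the successive values $0,1,2,\dots$. By Cauchy–Schwarz and $N_{k-1}\le N_k$, the sum of $b_k$ over $t\in S$ is at most $4\sqrt{TN_k}$. Choosing $\theta_k$ proportional to $2^{-k/2}N_k^{1/4}$ and applying (2) proves the theorem. ∎

## C Theoretical Analysis: Lower Bounds

For part 1 of Theorem 5 we build random losses in stages, each of which splits the actions that are still competitive. This is the branching device of Gofer et al. (2013). A hierarchy of Hadamard transforms lets us use each dimension a logarithmic number of times.

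### C.1 Proof of Theorem 5, Part 1

Let $m\ge0$ be the largest integer with $3\cdot16^m\le d$ and $(m+1)16^m\le T$. Put $D=16^m$ and $N=(m+1)D$. By maximality,

$$N\ge c\min\{T,\ d\log2d\}.\tag{11}$$

Index the coordinates of $\mathbb R^D$ by strings of $m$ digits in base 16. A *node* $v$ of height $k\in\{0,\dots,m\}$ is a prefix of length $m-k$. Its block $I_v$ consists of the $16^k$ strings with that prefix, so $\sum_v|I_v|=N$.

Let $\prec$ be the post-order on this tree. Every subtree is then an interval that ends at its root. Let $\mathrm{path}(v)$ consist of $v$ and its ancestors.

Let $H$ be a symmetric orthogonal $16\times16$ matrix with entries $\pm1/4$. Let $U_k=I\otimes H^{\otimes k}$ act on the last $k$ digits. If $v$ has height $k$ and $j\le k$, then $U_j$ preserves the coordinate subspace $\mathbb R^{I_v}$.

**STEP 1. Vectors that are flat in several bases.** For $v$ of height $k$, define

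$$\mathcal K_v=\big\{x\in\mathbb R^{I_v}:\ \|U_jU_kx\|_\infty\le3(k-j+1)\ \text{ for }0\le j\le k\big\}.$$

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^{I_v}$. By (F3),

$$\mathbb P(\gamma\in\mathcal K_v)\ge\prod_{i\ge1}\big(1-e^{-9i^2/2}\big)^{|I_v|}\ge e^{-|I_v|/72}.$$

Applying (F4) to the distance from $\mathcal K_v$ gives $\mathbb E\operatorname{dist}(\gamma,\mathcal K_v)\le\sqrt{|I_v|}/6$.

For $b\in\{\pm1\}^{I_v}$, let $x_v(b)$ maximize $\langle x,b\rangle$ over $\mathcal K_v$. Take $b=\operatorname{sign}(\gamma)$ and compare $x_v(b)$ with the point of $\mathcal K_v$ nearest to $\gamma$. This shows that, for uniform $b$,

$$\mathbb E\langle x_v(b),b\rangle\ge\big(\sqrt{2/\pi}-1/6\big)|I_v|\ge|I_v|/2.\tag{12}$$

For $j>k$, the matrix $U_jU_k$ applies $H$ to $j-k$ digits that are constant on $I_v$. Hence $\|U_jU_kx\|_\infty=4^{k-j}\|x\|_\infty$ for $x\in\mathbb R^{I_v}$. Together with the definition of $\mathcal K_v$, this gives, for every $0\le j\le m$ and $x\in\mathcal K_v$,

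$$2^{j-k}\|U_jU_kx\|_\infty\le3\,(1+|j-k|)\,2^{-|j-k|}.\tag{13}$$

**STEP 2. The losses.** Let $n$ be the largest odd integer at most $T/N$, so that $n\ge T/(3N)$. There is one stage for each node, in the order $\prec$. Stage $v$ contains $n$ rounds for each $i\in I_v$. Write $(v_t,i_t)$ for the labels of round $t\le nN$.

Draw independent uniform signs $\epsilon_t$. Let $X_v(i)$ be the sum of the signs with labels $(v,i)$, and put $a_v^*=\operatorname{sign}(X_v)\in\{\pm1\}^{I_v}$.

The action set is $\mathcal A=\prod_v\{\pm1\}^{I_v}$. For $a=(a_v)_v$, let $e(a)$ be the first node $v$ with $a_v\ne a_v^*$, or the root if there is none. Let $e_t(a)$ be the earlier of $e(a)$ and $v_t$. This node depends only on signs from stages before $v_t$.

For a node $u$ of height $k$, put $\theta_u(b)=2^{-k}U_kx_u(b)$. If $v_t$ has height $j$, let $z_t$ be $2^j$ times column $i_t$ of $U_j$. Define

$$L_t(a)=-\frac{\epsilon_t}{21}\,M_t(a),\qquad M_t(a)=\sum_{u\in\mathrm{path}(e_t(a))}\langle\theta_u(a_u),z_t\rangle,$$

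and set $L_t=0$ for $t>nN$.

A path contains at most one node of each height. By (13),

$$|M_t(a)|\le3\sum_{i\in\mathbb Z}(1+|i|)\,2^{-|i|}=21,$$

so $|L_t|\le1$. Moreover, $M_t$ is determined by $\epsilon_1,\dots,\epsilon_{t-1}$.

**STEP 3. The rank.** We claim that

$$M_t(a)=\Big\langle\sum_{u\in\mathrm{path}(e(a))}\theta_u(a_u),\ z_t\Big\rangle+\sum_{u\in\mathrm{path}(v_t)}\mathbf 1[u\prec e(a)]\,\langle\theta_u(a_u^*),z_t\rangle.\tag{14}$$

If $e(a)\preceq v_t$, the second sum vanishes and (14) is the definition of $M_t(a)$.

If $v_t\prec e(a)$, then $e_t(a)=v_t$, and there are three kinds of nodes to consider.

- If $u\in\mathrm{path}(v_t)$ and $u\prec e(a)$, then $a_u=a_u^*$. This node appears in the second sum only.
- If $u\in\mathrm{path}(v_t)$ and $u\succeq e(a)$, then $e(a)$ lies in the subtree of $u$, because subtrees are intervals. This node appears in the first sum only.
- If $u\in\mathrm{path}(e(a))\setminus\mathrm{path}(v_t)$, then $u$ is neither an ancestor nor a descendant of $v_t$. The vectors $\theta_u(a_u)$ and $z_t$ are supported on the disjoint blocks $I_u$ and $I_{v_t}$, so this node contributes zero.

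This proves (14). For every realization of the signs, all the $L_t$ therefore lie in the span of $D$ coordinate functions of $a$ and one indicator for each non-root node. The tree has fewer than $2D$ nodes, so this span has dimension at most $3D-1$.

**STEP 4. The comparator.** For $a^*=(a_v^*)_v$ we have $e_t(a^*)=v_t$. If $u\ne v_t$, then $a_u^*$ is independent of $\epsilon_t$, so its term in $L_t(a^*)$ has mean zero. The term of $M_t(a^*)$ with $u=v_t$ is coordinate $i_t$ of $x_{v_t}(a^*_{v_t})$.

The signs and magnitudes of the coordinates of $X_v$ are independent. Hence (12) and (F5) give

$$\mathbb E\sum_tL_t(a^*)=-\frac1{21}\sum_v\mathbb E\langle x_v(a_v^*),X_v\rangle\le-\frac N{42}\sqrt{\frac n3}\le-\frac{\sqrt{NT}}{126}.\tag{15}$$

**STEP 5. Hiding future outcomes.** A forecaster may put mass on outcomes that have not yet occurred. We show that this does not help.

Take a set $\mathcal Y_0\subseteq\mathcal Y$ of size $K_0\ge T$, and draw $y_1,\dots,y_T$ uniformly from it without replacement. Draw $\xi(a)$ uniformly from $[0,1]$, independently for each action. The outcomes, $\xi$ and the signs are mutually independent. Set

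$$\ell(a,y_t)=L_t(a),\qquad\ell(a,y)=\xi(a)\quad\text{for all other }y.$$

Break ties by a fixed order on $\mathcal A$. This loss has rank at most $3D\le d$.

The forecasts and outcomes are jointly independent of the signs and of $\xi$. Let $\pi_t$ be the mass of $P_t$ outside $\{y_1,\dots,y_{t-1}\}$. Let $\pi_t\rho_t$ be its mass on $\{y_t,\dots,y_T\}$, with $\rho_t=0$ if $\pi_t=0$. Given $P_t$ and the past outcomes, each unseen point belongs to the latter set with probability at most $T/K_0$. Thus

$$\mathbb E\rho_t\le T/K_0.\tag{16}$$

Let $\tilde a_t$ be the first minimizer of

$$F_t(a)=\sum_{s<t}P_t(y_s)L_s(a)+\pi_t\,\xi(a).$$

For $t\le nN$, the pair $(\tilde a_t,M_t)$ is independent of $\epsilon_t$. Hence $\mathbb EL_t(\tilde a_t)=0$ for all $t$. We also have $|\ell(a,P_t)-F_t(a)|\le2\pi_t\rho_t$.

If $\pi_t=0$, then $a_t=\tilde a_t$. Otherwise, $a_t\ne\tilde a_t$ requires two distinct actions with $|F_t(a)-F_t(a')|\le4\pi_t\rho_t$. Conditionally on everything except $\xi(a)$, this has probability at most $8\rho_t$. A union bound and (16) give

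$$\mathbb P(a_t\ne\tilde a_t)\le4|\mathcal A|^2T/K_0 .$$

**FINAL STEP.** By (15), the regret averaged over the construction is at least

$$\frac{\sqrt{NT}}{126}-\frac{8|\mathcal A|^2T^2}{K_0}.$$

Since $|\mathcal A|=2^N$, this is at least $\sqrt{NT}/200$ once $K_0$ is large enough in terms of $d$ and $T$. Some realization of the loss and the sequence attains the average, and (11) finishes the proof. ∎

### C.2 Proof of Theorem 5, Part 2

Draw the outcomes as in Step 5 above. Let $\mathcal A=\{1,\dots,d\}$ and

$$\ell(j,y)=\tfrac12\,\mathbf 1\big[y\in\{y_j,\dots,y_{d-1}\}\big]+\frac j{2dT},$$

where the set is empty for $j=d$. The rank is at most $d$. Losses lie in $[0,1]$ and action $d$ has total loss $1/2$ on every sequence, so $V_T\le1/2$.

Let $t\le d-1$. By (16) and Markov's inequality, $P_t(\{y_t,\dots,y_T\})<1/(dT)$ with probability at least $1-dT^2/K_0$. On this event, action $t$ has strictly smaller forecast loss than every $j>t$. The agent therefore plays some $j\le t$ and loses at least $1/2$.

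For $K_0$ large enough, the average regret is thus at least $d/2-2$, and some realization attains this value. ∎

## D Auxiliary Facts

**(F1)** (Tsybakov, 2009, Sec. 2.4.) For densities $p,q$, let $\alpha=\int\sqrt{pq}$ be their affinity and $h^2=\int(\sqrt p-\sqrt q)^2$. Over products, $\alpha$ is multiplicative and $h^2$ is subadditive. Moreover, $\int|p-q|\le2h$, and the overlap satisfies $\int\min(p,q)\ge\alpha^2/2$.

**(F2)** (Bhatia, 1997, Ch. V.) If $0\preceq X\preceq Y$, then $X^{1/2}\preceq Y^{1/2}$.

**(F3)** (Šidák, 1967.) Centered jointly Gaussian variables satisfy $\mathbb P(|\gamma_i|\le t_i\text{ for all }i)\ge\prod_i\mathbb P(|\gamma_i|\le t_i)$. For unit variance, each factor is at least $1-e^{-t_i^2/2}$.

**(F4)** (Boucheron et al., 2013, Thm. 5.6.) If $\gamma$ is a standard Gaussian vector and $F$ is 1-Lipschitz, then $\mathbb P(F(\gamma)\le\mathbb EF(\gamma)-t)\le e^{-t^2/2}$ for all $t\ge0$.

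**(F5)** A sum $X$ of $n$ independent uniform signs satisfies $\mathbb E|X|\ge\sqrt{n/3}$. This follows from Hölder's inequality, since $\mathbb EX^2=n$ and $\mathbb EX^4\le3n^2$.
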